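# A short proof of the identification of degenerate indices by the proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita, Dan and Fukushima showed that the iterates of an inexact proximal point algorithm (PPA) reveal the positive, inactive and degenerate indices of their limit, even when the limit is a nonisolated solution of a monotone nonlinear complementarity problem NCP($F$). Their theorem assumes that $F$ is Lipschitz continuous, that the residual gives a local error bound, and that the regularization parameters and the tolerances decrease geometrically, the latter faster. Their proof rests on the superlinear convergence of the PPA and on a global error bound for its subproblems. We give a short, self-contained proof that uses neither. It is based on one elementary estimate: from some iteration on, the rest of the sequence stays within three times the current distance to the solution set. For continuously differentiable $F$, the same argument removes the global Lipschitz assumption and requires only an error bound with exponent $1/2$.

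## 1 Introduction

Given a mapping $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x\in\Re^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

In all that follows, $F$ is monotone and continuously differentiable, and the solution set $X$ is nonempty. Each $\bar x\in X$ splits the indices $1,\dots,n$ into the sets

$$\begin{aligned}
P(\bar x)&:=\{i\mid \bar x_i>0,\ F_i(\bar x)=0\},\\
N(\bar x)&:=\{i\mid \bar x_i=0,\ F_i(\bar x)>0\},\\
C(\bar x)&:=\{i\mid \bar x_i=0,\ F_i(\bar x)=0\}.
\end{aligned}$$

The indices in $C(\bar x)$ are called degenerate. The aim of this paper is to simplify the proof of a theorem of Yamashita, Dan and Fukushima [9], which recovers these sets from the iterates $x^k$ of the proximal point algorithm (PPA).

Facchinei, Fischer and Kanzow [5] identified such sets by comparing $x_i^k$ and $F_i(x^k)$ with a threshold computed from a residual. The threshold has to dominate the distance from $x^k$ to the limit $x^*$. An error bound controls only the distance to $X$, so for the sets above their technique calls for an isolated solution. This restriction was removed in [9] for sequences generated by the PPA, and the result was used in [3] to design a fast algorithm for degenerate problems. More recently, Díaz, Izquierdo Lehmann, Lu and Yang [4] proved finite identification without strict complementarity for primal-dual methods in convex optimization, using metric subregularity and a Fejér-type property. The set identified there imposes only dual feasibility on the degenerate indices, so their result is of a different kind.

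The proof in [9] is the only one known to us. It takes the convergence and the superlinear rate of the PPA from [10, 11], and bounds each step by applying Pang's global error bound [6] to the subproblem. Each such bound carries the reciprocal of the regularization parameter, and the superlinear rate is needed to sum them.

We do not sum the steps. Instead we fix the solution nearest to $x^k$ and show that the later iterates cannot move far from it. Under the assumptions of [9], this gives

$$\|x^m-x^k\|\le 3\,\mathrm{dist}\{x^k,X\}\qquad (m\ge k,\ k\text{ large}),$$

from which both convergence and identification follow in a few lines. No convergence theorem, rate of convergence or exact subproblem solution is used.

The underlying ideas are classical. The estimate $\|x^k-x^*\|\le 2\,\mathrm{dist}\{x^k,X\}$ for Fejér monotone sequences is found in Bauschke and Borwein [1, Theorem 2.16]. Perturbations by summable errors are treated by Rockafellar [7] and Combettes [2], and rates for inexact proximal iterates with nonunique solutions by Rockafellar [8]. The opening step of Lemma 3.4 is the usual way of handling the natural residual, as in [6]. Our contribution is to derive the Fejér-type estimate directly from the stopping rule of [9], and to observe that it can replace the rate analysis altogether.

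Section 2 fixes the notation and describes the algorithm. Section 3 states and proves the theorem of [9]. Section 4 draws two further conclusions from the proof.

## 2 Preliminaries

The norm is Euclidean, minima of vectors are taken componentwise, and $\mathrm{dist}\{x,X\}:=\min\{\|x-z\|\mid z\in X\}$. The minimum exists because $X$ is closed. Monotonicity of $F$ means that

$$(x-y)^T(F(x)-F(y))\ge 0\qquad\forall x,y\in\Re^n .$$

Let $\phi:\Re^2\to\Re$ be any function such that, for some constants $\nu_2\ge\nu_1>0$,

$$\nu_1|\min\{a,b\}|\le|\phi(a,b)|\le\nu_2|\min\{a,b\}|\qquad\forall a,b\in\Re .$$

The natural residual function $\min\{a,b\}$ and the Fischer-Burmeister function $\sqrt{a^2+b^2}-a-b$ both qualify. For a mapping $G:\Re^n\to\Re^n$, let $H_G(x)$ be the vector with components $\phi(x_i,G_i(x))$. Then

$$\nu_1\|\min\{x,G(x)\}\|\le\|H_G(x)\|\le\nu_2\|\min\{x,G(x)\}\|. \tag{2.1}$$

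We consider the algorithm of [9, 10]. Since the theorem concerns infinite sequences, we leave out the termination test.

**PPA**

**Step 0:** Take $\beta\in(0,1)$, positive numbers $c_0,c_1,\dots$ and $x^0\in\Re^n$. Put $k:=0$.

**Step 1:** With $F^k(x):=F(x)+c_k(x-x^k)$, compute any point $x^{k+1}$ satisfying

$$\|H_{F^k}(x^{k+1})\|\le\beta^k\min\{1,\|x^{k+1}-x^k\|\}. \tag{2.2}$$

**Step 2:** Increase $k$ by one and return to Step 1.

For a sequence generated in this way we write

$$d_k:=\mathrm{dist}\{x^k,X\},\qquad s_k:=\|x^{k+1}-x^k\|,\qquad e^k:=\min\{x^{k+1},F^k(x^{k+1})\}.$$

By (2.1) and (2.2),

$$\|e^k\|\le\frac{\beta^k}{\nu_1}\min\{1,s_k\}. \tag{2.3}$$

## 3 Identification of degenerate indices

In this section we prove the main theorem of [9]. We begin with the notion of identification and the assumptions used there.

**Definition 3.1** [9] *Let $x^k\to x^*\in X$. For functions $f^k:\Re^n\to\Re$, put*

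$$\begin{aligned}
P^k&:=\{i\mid x_i^k>f^k(x^k),\ F_i(x^k)\le f^k(x^k)\},\\
N^k&:=\{i\mid x_i^k\le f^k(x^k),\ F_i(x^k)>f^k(x^k)\},\\
C^k&:=\{i\mid x_i^k\le f^k(x^k),\ F_i(x^k)\le f^k(x^k)\}.
\end{aligned}$$

*We call $\{f^k\}$ an identification function sequence for $\{x^k\}$ if $P^k=P(x^*)$, $N^k=N(x^*)$ and $C^k=C(x^*)$ for all large $k$.*

The functions proposed in [9] are

$$\rho^k(x):=\sqrt{\frac{\|H_F(x)\|}{c_k}} . \tag{3.1}$$

**Assumption 3.2**

(i) $F$ is Lipschitz continuous on $\Re^n$ with constant $L$.

(ii) There are $b_1,b_2>0$ such that $\mathrm{dist}\{x,X\}\le b_2\|H_F(x)\|$ whenever $\|H_F(x)\|\le b_1$.

(iii) $c_k=\alpha^k$ for some $\alpha\in(\beta,1)$.

**Theorem 3.3** ([9, Theorem 3.4]) *Let Assumption 3.2 hold and let $\{x^k\}$ be generated by the PPA. Then $\{x^k\}$ converges to some $x^*\in X$, and $\{\rho^k\}$ is an identification function sequence for $\{x^k\}$.*

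We prepare the proof with two lemmas, neither of which uses the error bound (ii). The first says that a step increases the distance to any solution by at most a small error.

**Lemma 3.4** *Let Assumption 3.2 (i) and (iii) hold, and put $\delta_k:=\nu_1^{-1}(L+2)(\beta/\alpha)^k$. Then, for every $z\in X$ and every $k$,*

$$\|x^{k+1}-z\|\le\|x^k-z\|+\delta_k\min\{1,s_k\}. \tag{3.2}$$

**Proof.** Write $y:=x^{k+1}$, $e:=e^k$, $c:=c_k\in(0,1]$ and $u:=y-e-z$. By the definition of $e$, the vectors $y-e$ and $F^k(y)-e$ are nonnegative and orthogonal. So are $z$ and $F(z)$. Hence

$$u^T\big(F^k(y)-e-F(z)\big)=-(y-e)^TF(z)-z^T\big(F^k(y)-e\big)\le 0 .$$

Here $F^k(y)=F(y)+c\big(u+e-(x^k-z)\big)$. Moreover, since $u=y-(z+e)$, monotonicity gives $u^TF(y)\ge u^TF(z+e)$. Therefore

$$\begin{aligned}
c\|u\|^2&\le u^T\big(c(x^k-z)+(1-c)e+F(z)-F(z+e)\big)\\
&\le\|u\|\big(c\|x^k-z\|+(1+L)\|e\|\big).
\end{aligned}$$

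It follows that

$$\|y-z\|\le\|u\|+\|e\|\le\|x^k-z\|+\frac{L+2}{c}\|e\|,$$

and (2.3) turns this into (3.2). $\square$

The second lemma ties the remaining motion of the sequence to its distance from $X$.

**Lemma 3.5** *Let Assumption 3.2 (i) and (iii) hold. Then there is an integer $k_0$ such that*

$$\|x^m-x^k\|\le 3d_k\qquad\forall m\ge k\ge k_0. \tag{3.3}$$

**Proof.** Since $\beta<\alpha$, we can choose $k_0$ with $\sum_{j\ge k_0}\delta_j\le 1/4$. Fix $m\ge k\ge k_0$, let $z$ be a solution nearest to $x^k$, and put $M:=\max_{k\le j\le m}\|x^j-z\|$. Then $s_j\le 2M$ for $k\le j<m$. Adding the inequalities (3.2), from $k$ until the iterate attaining $M$ is reached, we obtain

$$M\le d_k+2M\sum_{j\ge k}\delta_j\le d_k+\frac M2 .$$

Thus $M\le 2d_k$, and $\|x^m-x^k\|\le M+d_k\le 3d_k$. $\square$

We can now prove the theorem.

**Proof of Theorem 3.3.** Put $r_k:=\rho^k(x^k)$. The vectors $F(x^{k+1})$ and $F^k(x^{k+1})$ are at distance $\alpha^ks_k$, and $\min\{a,b\}$ is nonexpansive in $b$. Hence (2.1), (2.3) and $\beta<\alpha$ give

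$$\|H_F(x^{k+1})\|\le\nu_2\big(\|e^k\|+\alpha^ks_k\big)\le B\alpha^ks_k,\qquad B:=\nu_2(1+\nu_1^{-1}). \tag{3.4}$$

By (3.3) with $k=k_0$, the sequence $\{x^k\}$ is bounded, so (3.4) shows that $H_F(x^k)\to0$. The error bound then gives $d_k\le b_2\|H_F(x^k)\|$ for large $k$, and so $d_k\to 0$. By (3.3), $\{x^k\}$ is a Cauchy sequence. Its limit $x^*$ lies in the closed set $X$. Letting $m\to\infty$ in (3.3), we get, for large $k$,

$$\|x^k-x^*\|\le 3d_k\le 3b_2\|H_F(x^k)\|=3b_2\alpha^kr_k^2. \tag{3.5}$$

By (3.4) we also have $r_{k+1}^2\le Bs_k/\alpha\to0$. Consequently (3.5) and the Lipschitz continuity of $F$ yield

$$\max\{\|x^k-x^*\|,\ \|F(x^k)-F(x^*)\|\}\le r_k\qquad\text{for all large }k. \tag{3.6}$$

Let $\{t_k\}$ be any of the $2n$ sequences $\{x_i^k\}$ and $\{F_i(x^k)\}$, and let $t^*\ge0$ be its limit. If $t^*=0$, then $t_k\le r_k$ for large $k$ by (3.6). If $t^*>0$, then $t_k>r_k$ for large $k$ because $r_k\to0$. Hence, for all large $k$ and all $i$,

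$$x_i^k>r_k\iff x_i^*>0,\qquad\qquad F_i(x^k)>r_k\iff F_i(x^*)>0 .$$

This gives $P^k=P(x^*)$, $N^k=N(x^*)$ and $C^k=C(x^*)$. $\square$

## 4 Applications of the proof

In this section we record two by-products, neither of which is needed for Theorem 3.3.

First, the superlinear convergence that [9] takes as its starting point follows from the estimates above. Under Assumption 3.2, combining (3.5), (3.4) and (3.3) gives, for large $k$,

$$d_{k+1}\le\|x^{k+1}-x^*\|\le 3b_2B\alpha^ks_k\le 9b_2B\alpha^kd_k\le 9b_2B\alpha^k\|x^k-x^*\| .$$

Thus both $\mathrm{dist}\{x^k,X\}$ and $\|x^k-x^*\|$ tend to zero superlinearly.

Second, Assumption 3.2 (i) can be dropped and (ii) can be weakened. The first change is relevant to the nonlinear test problems of [9], whose mappings are polynomial and not globally Lipschitz continuous.

**Theorem 4.1** *Let $F$ be monotone and continuously differentiable, let $X\neq\emptyset$, and let $c_k=\alpha^k$ with $\alpha\in(\beta,1)$. Suppose that there are $b_1,b_2>0$ such that*

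$$\|H_F(x)\|\le b_1\ \Longrightarrow\ \mathrm{dist}\{x,X\}\le b_2\sqrt{\|H_F(x)\|}. \tag{4.1}$$

*Then every sequence $\{x^k\}$ generated by the PPA converges to a point of $X$, and $\{\rho^k\}$ is an identification function sequence for it.*

**Proof.** The proof of Lemma 3.4 uses the constant $L$ only to compare $F(z)$ with $F(z+e^k)$, and $\|e^k\|\le1/\nu_1$ by (2.3). Fix $\bar z\in X$. Then (3.2) holds for $z=\bar z$, with $L$ taken to be a Lipschitz constant of $F$ on the closed ball of radius $1/\nu_1$ about $\bar z$. The errors in (3.2) are summable, so there is $R$ with $\|x^k-\bar z\|\le R$ for all $k$.

A solution nearest to some $x^k$ therefore lies within $2R$ of $\bar z$. Now let $L$ be a Lipschitz constant of $F$ on the closed ball of radius $2R+1/\nu_1$ about $\bar z$. With this $L$, inequality (3.2) holds at every iteration for all of these nearest solutions. These are the only solutions used in Lemma 3.5, so (3.3) holds.

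The proof of Theorem 3.3 now applies with one change. Condition (4.1) still gives $d_k\to0$, and (3.5) becomes

$$\|x^k-x^*\|\le3d_k\le3b_2\sqrt{\|H_F(x^k)\|}=3b_2\alpha^{k/2}r_k .$$

Since $\alpha^{k/2}\to0$, and the ball contains $x^*$ and every $x^k$, we again obtain (3.6). The rest is unchanged. $\square$

Assumption 3.2 (ii) implies (4.1) with $b_2$ replaced by $b_2\sqrt{b_1}$, so Theorem 4.1 contains Theorem 3.3. The next example shows that it also covers sequences that do not converge superlinearly.

**Example 4.2** Let $F(x)=(x_1|x_1|,\,0)^T$ and $\phi(a,b)=\min\{a,b\}$. Then $X=\{(0,a)^T\mid a\ge0\}$. No solution is isolated, and index 1 is degenerate at each of them. If $\|H_F(x)\|\le1$, then both $x_1^2$ and $\min\{x_2,0\}^2$ are at most $\|H_F(x)\|$. Hence (4.1) holds with $b_1=1$ and $b_2=\sqrt2$.

For $a\ge 0$ and $w:=(1-\alpha)/\alpha^2$, the points $x^k=(w\alpha^k,\,a)^T$ satisfy $F^k(x^{k+1})=0$ and $x^{k+1}\ge0$. They therefore form a PPA sequence, and $d_{k+1}=\alpha d_k$, so the convergence is only linear. Nevertheless $\rho^k(x^k)=w\alpha^{k/2}$ for large $k$, and this threshold eventually classifies both indices correctly.
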